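\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}

\begin{document}

\title{Optimal \textit{Wolbachia} releases in a heterogeneous environment: solution for every time horizon and influence of a small mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a limited stock of \textit{Wolbachia}-infected mosquitoes should be distributed over a region whose carrying capacity $K$ varies in space. For motionless mosquitoes, Almeida, Bellver-Arnau, Peltier and Vauchelet described the optimal release for short time horizons and gave necessary conditions for long ones, under a hypothesis that they tested numerically. We solve the problem for every horizon, every carrying capacity and all admissible biological parameters. Optimal releases exist, and outside finitely many level sets of $K$ they are all given by the same piecewise monotone function of $K$. We prove that the hypothesis holds when the invasion threshold is at most $1/3$, which leads to a closed formula, and that it can fail when the threshold is $1/2$. Finally, we compute the limit of the problem with diffusion as the diffusion rate tends to zero. The release designed for motionless mosquitoes is recovered for short horizons, with a rate, but in general not for long ones.
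\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Aedes} mosquitoes carrying the bacterium \textit{Wolbachia} transmit dengue poorly. The bacterium is inherited from the mother, and crosses between infected males and uninfected females produce few offspring. The infection therefore takes over a population once its frequency exceeds a threshold $\theta$. The replacement technique aims at crossing this threshold by releasing infected mosquitoes.

Since rearing is costly, the optimization of releases has received much attention. Their timing was studied in \cite{APSV} and, for a seasonal carrying capacity, in \cite{NNV}. Their spatial distribution in a homogeneous environment was studied in \cite{DHPV}, see also \cite{MNT}. A carrying capacity that varies in space can block the invasion \cite{LVZ}, and it should also affect where mosquitoes are released.

This last question was raised by Almeida, Bellver-Arnau, Peltier and Vauchelet \cite{ABPV}. Let $u(x)$ be the density released at time $0$ in a bounded domain $\Omega$, let $K(x)$ be the carrying capacity and let $p(t,x)$ be the resulting proportion of infected mosquitoes. The problem is
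\begin{equation}\label{prob}\tag{$\mathcal P$}
\boxed{\ \inf_{u\in\cU}\int_\Omega K(x)^2(1-p(T,x))^2\,dx,\qquad
\cU=\Big\{0\le u\le M,\ \int_\Omega u\le C\Big\},\ }
\end{equation}
where $p(\cdot,x)$ solves a bistable ordinary differential equation. The cost is not convex in general. The main results of \cite{ABPV} rest on a hypothesis \eqref{H} about the shape of a switch function, which is explored there numerically. Under \eqref{H}, the solution is described for $T$ below an explicit time $T_0$ \cite[Theorem 3.6]{ABPV}. For $T>T_0$, solutions are shown to belong to a one-parameter family of candidates, each defined through a secondary optimization problem \cite[Theorem 3.8]{ABPV}. Their existence is left open, unless $K$ is constant, or piecewise constant in dimension one. The convergence of the problem with diffusion towards \eqref{prob} is also left open. We know of no later work on these questions.

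Our main result, Theorem \ref{th:main}, gives existence, the set of all solutions and an exact criterion for uniqueness. It holds for every $T$ and every measurable $K$, and it does not use \eqref{H}. We then prove \eqref{H} for all $T$ when $\theta\le1/3$ (Theorem \ref{th:H}), and give a closed formula for the solutions whenever \eqref{H} holds (Corollary \ref{cor:formula}). An example with $\theta=1/2$ shows that the description given in \cite{ABPV} does not survive without \eqref{H} (Proposition \ref{prop:fail}). For long horizons the release concentrates on a band $\{k_-<K<k_+\}$, so that the most populated areas may be left untreated (Theorem \ref{th:long}). Theorems \ref{th:limit}--\ref{th:gap} deal with vanishing diffusion.

Several of the tools are classical. The absence of a duality gap for nonconvex allocation problems over an atomless measure goes back to Zahl \cite{Zahl} and to Aumann and Perles \cite{AP}, and part (i) of Theorem \ref{th:main} is an instance of their principle. The tangent construction for convex--concave returns is familiar in economics \cite{Ginsberg}. The formula for the Schwarzian derivative of a scalar flow can be found in \cite{Lloyd}. Our cell problem is modeled on nonconvex homogenization \cite{Muller}, and periodic patterns appear in another small-diffusion optimization problem in \cite{Nadin}. In a homogeneous environment, spreading solutions were used in \cite[Proposition 3.2]{DHPV} to beat the uniform release.

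Section \ref{sec:model} recalls the model. Section \ref{sec:analysis} solves Problem \eqref{prob}, and Section \ref{sec:diff} treats small mobility. The results are discussed in Section \ref{sec:disc}. The estimates behind Theorem \ref{th:H} are placed in an appendix.

\section{The mathematical model}\label{sec:model}

\subsection{The equation for the infected proportion}

Let $b_1^0\ge b_2^0>0$ be the normalized birth rates and $0<d_1\le d_2$ the death rates of wild and infected mosquitoes. Let $s$ be the level of cytoplasmic incompatibility, denoted $s_h$ in \cite{ABPV}. Set
\[
b=\frac{b_2^0}{b_1^0},\qquad \theta=\frac1s\Big(1-\frac{d_1}{d_2}b\Big),\qquad \kappa=1+s-b,\qquad
N(p)=(1-p)(1-sp)+bp=1-\kappa p+sp^2 .
\]
The admissible parameters are those for which
\begin{equation}\label{param}
0<s\le1,\qquad 0<\theta<1,\qquad 1-s\theta\le b\le1 .
\end{equation}
Define
\[
f(p)=d_2s\,\frac{p(1-p)(p-\theta)}{N(p)},\qquad g(p)=\frac{(1-p)(1-sp)}{N(p)},\qquad G(p)=\int_0^p\frac{d\nu}{g(\nu)} .
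\]
The function $G$ is an analytic diffeomorphism from $[0,1)$ onto $[0,\infty)$, and $G'\ge1$. In the regime of high fecundity, with a single release at time $0$, the model of \cite{ABPV} reads
\begin{equation}\label{pde}
\begin{cases}
\partial_tp-\dfrac{D}{K^2}\nabla\cdot(K^2\nabla p)=f(p)-D\dfrac{\Delta K}{K}\psi(p) &\text{in }(0,T]\times\Omega,\\[2mm]
p(0,\cdot)=G^{-1}(u/K) &\text{in }\Omega,
\end{cases}
\end{equation}
with Neumann boundary conditions when the diffusion rate $D$ is positive. About $\psi$ we only use that it is $C^1$ on $[0,1]$ and vanishes at $0$ and $1$.

\subsection{The optimal control problems}

For $D\ge0$ we write
\[
\cJ_D(u)=\int_\Omega K^2(1-p(T,\cdot))^2,\qquad \cV_D=\inf_{\cU}\cJ_D .
\]
Problem \eqref{prob} is the case $D=0$. For this problem, $\Omega$ is any bounded domain of $\RR^d$ and $K$ is any measurable function with $0<k_0\le K\le k_1$. We assume $0<C<M|\Omega|$, since $u=M$ is optimal when $C\ge M|\Omega|$.

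\section{Analysis of the problem without mobility}\label{sec:analysis}

\subsection{Preliminaries}

Let $\Phi_t$ be the flow of $p'=f(p)$ on $[0,1]$. Then
\[
\cJ_0(u)=\int_\Omega K^2\varphi\Big(\frac uK\Big),\qquad
\varphi(v)=\varphi_T(v):=\big(1-\Phi_T(G^{-1}(v))\big)^2 .
\]
The function $\varphi$ is real analytic on $[0,\infty)$, with $\varphi(0)=1$, $\varphi'<0$ and $\varphi(\infty)=0$. Since $\varphi'$ is integrable,
\begin{equation}\label{seq}
v_n\varphi'(v_n)\to0\quad\text{along some sequence }v_n\to\infty .
\end{equation}
For $p\in[0,1)$ put
\[
J_t=\partial_p\Phi_t(p)=e^{\int_0^tf'(\Phi_\tau(p))d\tau},\quad
\Gamma_t=\int_0^tf''(\Phi_\tau(p))J_\tau\,d\tau,\quad
j=\frac{J_T}{1-\Phi_T(p)},
\]
and
\begin{equation}\label{gamma}
\gamma=-\frac{g'}{g}=\frac{b(1-sp^2)}{(1-p)(1-sp)N}\ge b,\qquad \sigma=\gamma'-\frac{\gamma^2}2 .
\end{equation}
The switch function of \cite{ABPV} is $w_T(p)=\frac12\varphi'(G(p))=-g(p)(1-\Phi_T(p))J_T$. Since $\partial_pJ_t=J_t\Gamma_t$, its logarithmic derivative is
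\begin{equation}\label{A}
A_T(p)=\Gamma_T-j-\gamma .
\end{equation}
Thus $\varphi''(G(p))$ and $A_T(p)$ have opposite signs.

We recall three facts from \cite[Section 3.3 and Proposition A.1]{ABPV}. The function $f''$ has a single zero $\theta_2$ in $(0,1)$, and it is positive before and negative after $\theta_2$. Hence $A_T<0$ on $[\max(\theta,\theta_2),1)$. Finally, $A_T(0)$ has the sign of $T-T_0$, where
\[
T_0=\frac1{f'(0)}\ln\frac{f''(0)+bf'(0)}{f''(0)-f'(0)} .
\]
The hypothesis of \cite{ABPV} can therefore be written as
\begin{equation}\label{H}\tag{$\mathcal H$}
A_T\text{ changes sign at most once in }(0,1).
\end{equation}

\subsection{Global optimality conditions}

The analysis in \cite{ABPV} uses first and second order conditions, which cannot distinguish between several local minima. We minimize the Lagrangian globally at each point instead. For $\lambda>0$ and $k\in[k_0,k_1]$ set
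\[
H_\lambda(k,u)=k^2\varphi(u/k)+\lambda u,\qquad
\cA_\lambda(k)=\mathop{\rm argmin}_{0\le u\le M}H_\lambda(k,u).
\]
Equivalently, $v=u/k$ minimizes $\varphi(v)+\Lambda v$ on $[0,m]$, where $\Lambda=\lambda/k$ and $m=M/k$. By analyticity $\cA_\lambda(k)$ is finite. We denote its smallest and largest elements by $U_\lambda^-(k)$ and $U_\lambda^+(k)$, and we write $U_\lambda(k)$ when they agree.

By compactness, $U^-$ is lower and $U^+$ is upper semicontinuous in $(\lambda,k)$. Both are identically $M$ for small $\lambda$ and identically $0$ for large $\lambda$. Adding the optimality inequalities for two multipliers gives
\begin{equation}\label{mono}
U^+_{\lambda'}(k)\le U^-_\lambda(k)\qquad\text{if }\lambda<\lambda'.
\end{equation}
The next lemma shows that ties between minimizers are exceptional. It is the source of uniqueness.

\begin{lemma}\label{lem:ties}
For every $\lambda>0$, the set $Z_\lambda=\{k\in[k_0,k_1]:U_\lambda^-(k)<U_\lambda^+(k)\}$ is finite. The function $U_\lambda$ is continuous and nondecreasing on each interval of $[k_0,k_1]\setminus Z_\lambda$. It can jump downwards only from the value $M$.
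\end{lemma}

\begin{proof}
Let $k\in Z_\lambda$, and let $v_1<v_2$ be minimizers of $\varphi(v)+\Lambda v$ on $[0,m]$. Put $m_0=M/k_0$. We show that each of three cases occurs for finitely many $k$.

\emph{Case $v_2<m$.} As $\varphi''$ has finitely many zeros in $[0,m_0]$, there are finitely many maximal subintervals on which $\varphi'$ is increasing. They are closed and pairwise disjoint. Add $\{0\}$ to this family if $0$ belongs to none of them. At a minimizer $v\in(0,m)$ we have $\varphi'(v)=-\Lambda$, and $\varphi'$ increases to the right of $v$. At a minimizer $v=0$ we have $\varphi'(0)\ge-\Lambda$. So each $v_i$ lies in a member $B_i$ of the family and, by strict convexity, is the only minimizer on $B_i$. It follows that $B_1$ lies to the left of $B_2$ and that
\[
\min_{B_2}(\varphi(v)+\Lambda v)-\min_{B_1}(\varphi(v)+\Lambda v)=0 .
\]
The left-hand side is strictly increasing in $\Lambda$. Hence each pair $(B_1,B_2)$ gives at most one value of $k=\lambda/\Lambda$.

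\emph{Case $v_1=0$, $v_2=m$.} Then $k^2(1-\varphi(M/k))=\lambda M$. The left-hand side is analytic in $k\in(0,\infty)$ and tends to $0$ with $k$. So the equation has finitely many solutions in $[k_0,k_1]$.

\emph{Case $v_1>0$, $v_2=m$.} Then $\varphi'(v_1)=-\lambda/k$, so that $v_1$ determines $k$, and $m=\mu(v_1)$ with $\mu(v)=-M\varphi'(v)/\lambda>0$. The tie means that $v_1$ is a zero of
\[
F(v)=\varphi(\mu(v))-\varphi(v)-\varphi'(v)(\mu(v)-v).
\]
This function is analytic on $[0,\infty)$, and $F(v_n)\to1$ along the sequence \eqref{seq}. It therefore has finitely many zeros in $[0,m_0]$.

Continuity outside $Z_\lambda$ follows from semicontinuity. Now let $k<k'$, $u\in\cA_\lambda(k)$ and $u'\in\cA_\lambda(k')$, and suppose $u\le Mk/k'$. Then $u/k$ and $u'/k'$ are both admissible in the two problems in the variable $v$. Since $\lambda/k>\lambda/k'$, adding the optimality inequalities gives $u/k\le u'/k'$, hence $u\le u'$. Thus $U_\lambda$ is locally nondecreasing where it is below $M$, and it cannot jump downwards from a left limit below $M$. The lemma follows.
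\end{proof}

\subsection{The solution for every time horizon}

Define the nonincreasing functions $I^\pm(\lambda)=\int_\Omega U^\pm_\lambda(K(x))\,dx$.

\begin{theorem}\label{th:main}
Assume \eqref{param}, $T>0$ and $0<C<M|\Omega|$. There exists $\lambda^*>0$ such that
\begin{equation}\label{budget}
I^-(\lambda^*)\le C\le I^+(\lambda^*).
\end{equation}
For any such $\lambda^*$ the following holds.
\begin{itemize}
\item[(i)] Problem \eqref{prob} has a solution. Its solutions are exactly the measurable functions $u$ such that
\begin{equation}\label{char}
u(x)\in\cA_{\lambda^*}(K(x))\ \text{ a.e.},\qquad\int_\Omega u=C .
\end{equation}
Moreover $\cV_0=\int_\Omega\min_{[0,M]}H_{\lambda^*}(K(x),\cdot)\,dx-\lambda^*C$.
\item[(ii)] Every solution equals $U_{\lambda^*}(K(x))$ a.e.\ outside the finitely many level sets $\{K=k\}$, $k\in Z_{\lambda^*}$.
\item[(iii)] The solution is unique if and only if one of the inequalities \eqref{budget} is an equality. In particular it is unique, for all $T$, $C$ and $M$, if the level sets of $K$ have measure zero. In that case $I^-=I^+$ is continuous, and $\lambda^*$ solves the monotone equation $I^+(\lambda)=C$.
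\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda^*=\sup\{\lambda:I^+(\lambda)\ge C\}$, which is positive and finite. By Fatou's lemma, $I^+$ is upper and $I^-$ is lower semicontinuous. This gives \eqref{budget}.

Let now $\lambda^*$ be any number satisfying \eqref{budget}. For a measurable set $E$, let $u_E$ be equal to $U^+_{\lambda^*}(K)$ on $E$ and to $U^-_{\lambda^*}(K)$ elsewhere. If $E=\{x_1<\tau\}$, the integral of $u_E$ moves continuously from $I^-(\lambda^*)$ to $I^+(\lambda^*)$ as $\tau$ increases. So some function satisfies \eqref{char}. On the other hand, every $u\in\cU$ satisfies
\[
\cJ_0(u)\ge\int_\Omega H_{\lambda^*}(K,u)-\lambda^*C\ge\int_\Omega\min H_{\lambda^*}(K,\cdot)-\lambda^*C,
\]
and both inequalities are equalities exactly when \eqref{char} holds. This proves (i), and (ii) follows from Lemma \ref{lem:ties}.

Every solution lies between $U^-_{\lambda^*}(K)$ and $U^+_{\lambda^*}(K)$ and has integral $C$. It is thus unique if $C=I^\pm(\lambda^*)$. If both inequalities in \eqref{budget} are strict, suitable half-spaces $\{x_1<\tau\}$ and $\{x_1>\tau'\}$ give two different solutions $u_E$. Finally, if the level sets of $K$ are negligible, then $I^-=I^+$ by Lemma \ref{lem:ties}.
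\end{proof}

\begin{remark}
The multiplier $\lambda^*$ can be found by bisection. Neither the secondary problem of \cite{ABPV} nor the further minimization over $\lambda$ is needed.
\end{remark}

\subsection{Shape of the switch function and closed formula}

The jumps of $U_\lambda$ are governed by the sign changes of $A_T$. We have
\[
\partial_p\Gamma_T=\int_0^Tf'''(\Phi_t(p))J_t^2\,dt+\tfrac12\Gamma_T^2,\qquad \partial_pj=j\Gamma_T+j^2 .
\]
At a zero of $A_T$ we have $\Gamma_T=j+\gamma$, and therefore
\begin{equation}\label{schwarz}
A_T'(p)=\int_0^Tf'''(\Phi_t(p))J_t^2\,dt-\tfrac32j^2-\sigma(p)\qquad\text{whenever }A_T(p)=0 .
\end{equation}

\begin{theorem}\label{th:H}
Assume \eqref{param} and $\theta\le1/3$. Then \eqref{H} holds for every $T>0$, and $\varphi_T$ is strictly convex if and only if $T\le T_0$.
\end{theorem}

\begin{proof}
We show in Appendix \ref{app} that $A_T'<0$ at every zero of $A_T$ in $(0,1)$. So there is at most one such zero, and there is none if $A_T(0)<0$, that is, if $T<T_0$. For $T=T_0$ we get $A_T\le0$ by continuity, and strict convexity by analyticity. For $T>T_0$ we have $\varphi''(0)<0$.
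\end{proof}

This covers the parameters used in \cite{ABPV}, for which $\theta\approx0.21$.

Assume now \eqref{H}. There is then $a\ge0$ such that $\varphi$ is strictly concave on $[0,a]$ and strictly convex on $[a,\infty)$. Consider the average gain
\[
\rho(v)=\rho_T(v)=\frac{1-\varphi(v)}v,\qquad\rho(0)=-\varphi'(0).
\]
The function $v^2\rho'=\varphi-v\varphi'-1$ vanishes at $0$, has derivative $-v\varphi''$, and tends to $-1$ along \eqref{seq}. Hence there is $v^\sharp\ge a$ such that $\rho'>0$ on $(0,v^\sharp)$ and $\rho'<0$ on $(v^\sharp,\infty)$. We have $-\varphi'(v^\sharp)=\rho(v^\sharp)$, and $v^\sharp=0$ exactly when $a=0$. For $0<\Lambda\le\rho(v^\sharp)$, let $V(\Lambda)$ be the solution $v\ge v^\sharp$ of $-\varphi'(v)=\Lambda$. Finally put
\[
Y(k)=k\,\rho\big(\min(v^\sharp,M/k)\big).
\]
This is the largest gain per released mosquito available at a site of capacity $k$.

\begin{corollary}\label{cor:formula}
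Assume \eqref{H}, for instance $\theta\le1/3$. The solutions of \eqref{prob} are exactly the measurable functions with integral $C$ such that
\[
\boxed{\ u^*(x)=\begin{cases}
\min\big(M,\ K(x)V(\lambda^*/K(x))\big)&\text{if }Y(K(x))>\lambda^*,\\
0&\text{if }Y(K(x))<\lambda^*,
\end{cases}\ }
\]
and which take one of these two values where $Y(K(x))=\lambda^*$.
\end{corollary}

\begin{proof}
We have $\varphi(v)+\Lambda v=1+v(\Lambda-\rho(v))$ and $\max_{[0,m]}\rho=Y(k)/k$. If $Y(k)<\lambda$, the only minimizer is $0$. If $Y(k)=\lambda$, the minimizers are $0$ and $\min(v^\sharp,m)$, and the latter equals $\min(V(\Lambda),m)$. If $Y(k)>\lambda$, a minimizer $v$ is positive and satisfies $\rho(v)>\Lambda$. It cannot lie below $\min(v^\sharp,m)$, because there $-\varphi'(v)>\rho(v)>\Lambda$. Strict convexity on $[v^\sharp,\infty)$ then gives $v=\min(V(\Lambda),m)$. We conclude with Theorem \ref{th:main}.
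\end{proof}

In particular, if $v^\sharp k_1\le M$, sites are treated when $K$ exceeds the threshold $\lambda^*/\rho(v^\sharp)$, and at this threshold the release jumps from $0$ to $v^\sharp K$. Without \eqref{H} the optimal release can instead jump between two positive levels, and this can happen before $T_0$.

\begin{proposition}\label{prop:fail}
Let $s=1$, $b=1/2$ and $d_1=d_2$, so that $\theta=1/2$, and let $K\equiv1$. There exist $T<T_0$, $M$ and $C$ such that \eqref{H} fails, Problem \eqref{prob} has several solutions, and every solution is nonconstant and satisfies $0<u^*<M$.
\end{proposition}

\begin{proof}
Rescale time so that $d_2=1$. Then $f(p)=-\frac12p+\frac34p^2+\frac58p^3+O(p^4)$, $\gamma(0)=\frac12$ and $\sigma(0)=\frac{13}8$. At $p=0$ we have $J_t=e^{-t/2}$ and $A_T(0)=\frac52-4e^{-T/2}$, so $e^{-T_0/2}=\frac58$. By \eqref{schwarz},
\[
A_{T_0}'(0)=\frac{15}4\cdot\frac{39}{64}-\frac32\cdot\frac{25}{64}-\frac{13}8=\frac{19}{256}>0 .
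\]
So $A_{T_0}$ takes positive values, and $T_c:=\inf\{T:\varphi_T\text{ is not convex}\}$ is smaller than $T_0$.

Since $\varphi_0$ is convex, so is $\varphi_{T_c}$, and $\varphi_{T_c}''(0)>0$. Hence $\rho_{T_c}'(0)<0$ and $\rho_{T_c}(v)<\rho_{T_c}(0)$ for all $v>0$. As $\rho_T(v)\le1/v$, both properties persist for $T$ close to $T_c$. Fix such a $T<T_0$ for which $\varphi_T$ is not convex. Then $A_T$ is negative near $0$ and near $1$, and positive somewhere, so \eqref{H} fails.

The convex envelope of $\varphi$ has an affine piece. Since $\varphi>0$ and $\varphi(\infty)=0$, this piece is bounded and has a negative slope $-\Lambda$. So the finite set $\cA$ of minimizers of $\varphi(v)+\Lambda v$ on $[0,\infty)$ has at least two elements. It does not contain $0$, for another element $v$ would then satisfy $\rho(v)=\Lambda\ge\rho(0)$. Take $M>\max\cA$ and $C/|\Omega|\in(\min\cA,\max\cA)\setminus\cA$, and apply Theorem \ref{th:main} with $\lambda^*=\Lambda$.
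\end{proof}

\subsection{The case of long horizons}

We no longer assume \eqref{H}. Put $v_\theta=G(\theta)$ and $k_+=M/v_\theta$. Where $K>k_+$, no admissible release reaches the invasion threshold.

\begin{theorem}\label{th:long}
Let $K$ be continuous on $\overline\Omega$ with negligible level sets, and let $C<v_\theta\int_{\{K<k_+\}}K$. Define $k_-$ and $\Omega_b=\{k_-<K<k_+\}$ by $v_\theta\int_{\Omega_b}K=C$. As $T\to\infty$, the solution $u_T^*$ of \eqref{prob} tends to $v_\theta K$ a.e.\ in $\Omega_b$. For a.e.\ $x\notin\Omega_b$, we have $u_T^*(x)=0$ for all large $T$. Moreover $\cV_0\to\int_{\Omega\setminus\Omega_b}K^2$.
\end{theorem}

\begin{proof}
Let $\eps>0$. As $T\to\infty$, $\varphi_T\to0$ uniformly on $[v_\theta+\eps,\infty)$. Also $\varphi_T'\to0$ uniformly on $[0,v_\theta-\eps]$, because the corresponding trajectories tend uniformly to $0$ and $f'(0)<0$. So for fixed $\lambda$, $k$ and large $T$, the minimizers of $\varphi_T(v)+\Lambda v$ on $[0,m]$ lie in $\{0\}\cup[v_\theta-\eps,v_\theta+2\eps]$.

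We now compare the value $1$ at $v=0$ with $\Lambda v_\theta$. If $k>k_+$ or $k<\lambda v_\theta$, then $\cA_\lambda(k)=\{0\}$ for large $T$. If $\lambda v_\theta<k<k_+$, then $U^\pm_\lambda(k)\to v_\theta k$ and $\min H_\lambda(k,\cdot)\to\lambda v_\theta k$. Hence
\[
I^\pm(\lambda)\to v_\theta\int_{\{\lambda v_\theta<K<k_+\}}K .
\]
Since $K$ is continuous and $\Omega$ is connected, this limit is strictly decreasing near $\lambda=k_-/v_\theta$, where it equals $C$. Thus $\lambda^*\to k_-/v_\theta$. The statements on $u_T^*$ follow from \eqref{mono}. The limit of $\cV_0$ follows from Theorem \ref{th:main}(i), as $\min H_\lambda(k,\cdot)$ is $M$-Lipschitz in $\lambda$.
\end{proof}

\section{Influence of a small mobility}\label{sec:diff}

In this section $\Omega$ is smooth, $K\in C^2(\overline\Omega)$ and $D\le1$. The letter $c$ denotes positive constants independent of $D$ and $u$. Solutions of \eqref{pde} take values in $[0,1]$. The energy estimate in $L^2(K^2dx)$ for the difference of two solutions gives
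\begin{equation}\label{stab}
|\cJ_D(u)-\cJ_D(\tilde u)|\le c\|u-\tilde u\|_{L^2}\qquad(0\le D\le1)
\end{equation}
for all bounded $u,\tilde u\ge0$.

\subsection{The limit problem}

A release may oscillate on the scale $\sqrt D$, on which diffusion never becomes negligible. Call \emph{pattern} a bounded measurable function $v\ge0$ on $\RR^d$ that is $\ell\mathbb Z^d$-periodic for some $\ell>0$. Let $P_v$ solve
\begin{equation}\label{cell}
\partial_tP=\Delta P+f(P)\quad\text{in }(0,T]\times\RR^d
\end{equation}
with $P_v(0,\cdot)=G^{-1}(v)$. Writing $\langle\cdot\rangle$ for the mean over a period, set
\[
\cE(v)=\big\langle(1-P_v(T,\cdot))^2\big\rangle,\qquad
e_T(\Lambda,m)=\inf\big\{\cE(v)+\Lambda\langle v\rangle:\ v\text{ a pattern},\ v\le m\big\}.
\]
The function $e_T$ is continuous. Indeed it is $m$-Lipschitz in $\Lambda$, and truncating a pattern $v\le m'$ at a level $m<m'$ changes $\cE(v)$ and $\langle v\rangle$ by at most $c(m'-m)$.

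\begin{lemma}\label{lem:local}
Let $p$ solve \eqref{pde} and let $0\le P\le1$ solve \eqref{cell}. Suppose that $p(0,x)=P(0,x/\sqrt D)$ on a ball $B(x_0,R\sqrt D)\subset\Omega$. Then
\[
|p(T,x_0)-P(T,x_0/\sqrt D)|\le c\,(R^{-2}+\sqrt D),
\]
where $c$ does not depend on $P$, $x_0$ or $R$.
\end{lemma}

\begin{proof}
Use the variable $y=(x-x_0)/\sqrt D$, and let $w$ be the difference of the two solutions. Duhamel's formula gives $|\nabla P|\le c/\sqrt t$. Hence, for $|y|<R$,
\[
\Big|\partial_tw-\Delta_yw-2\sqrt D\,\frac{\nabla K}K\cdot\nabla_yw\Big|\le c|w|+c\sqrt{D/t},\qquad w(0,\cdot)=0,\qquad|w|\le1 .
\]
Since $R\sqrt D\le\operatorname{diam}\Omega$, the function $e^{c_1t}\big[(|y|^2+c_1t)/R^2+c_1\sqrt{Dt}\big]$ is a supersolution for $c_1$ large. It is at least $1$ for $|y|=R$, so it bounds $|w|$.
\end{proof}

Take a finite measurable partition $(\Omega_i)$ of $\Omega$ and patterns $v_i$. Let $u_D(x)=K(x)v_i(x/\sqrt D)$ on $\Omega_i$. Then, as $D\to0$,
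\begin{equation}\label{pattern}
\Big(\int_\Omega u_D,\ \cJ_D(u_D)\Big)\to\Big(\sum_i\langle v_i\rangle\int_{\Omega_i}K,\ \sum_i\cE(v_i)\int_{\Omega_i}K^2\Big).
\end{equation}
When the $\Omega_i$ are open up to null sets, this follows from Lemma \ref{lem:local} and the weak convergence of rescaled periodic functions to their means. The general case follows by approximating the partition in measure and using \eqref{stab}.

\begin{theorem}\label{th:limit}
For every $T>0$,
\[
\lim_{D\to0^+}\cV_D=\cV_*:=\sup_{\lambda\ge0}\Big\{\int_\Omega K^2\,e_T\Big(\frac\lambda K,\frac MK\Big)-\lambda C\Big\},\qquad\text{and}\qquad\cV_*\le\cV_0 .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\lambda\ge0$ and $\ell>1$, and let $u\in\cU$. Consider the cubes $Q\subset\Omega$ of a grid of side $\ell\sqrt D$, and put $K_Q=\min_{\overline Q}K$. Rescale the restriction of $u/K$ to $Q$ and extend it periodically. This gives a pattern $v\le M/K_Q$. Lemma \ref{lem:local} applies with $P=P_v$ and $R=\sqrt\ell$ at all points of $Q$ outside a set of measure at most $2d|Q|/\sqrt\ell$. Therefore
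\[
\int_Q\big(K^2(1-p(T,\cdot))^2+\lambda u\big)\ge|Q|\Big[K_Q^2\,e_T\Big(\frac\lambda{K_Q},\frac M{K_Q}\Big)-c\big(\ell^{-1/2}+\sqrt D\big)\Big].
\]
Sum over $Q$, let $D\to0$ and then $\ell\to\infty$. This gives $\liminf\cV_D\ge\cV_*$.

\emph{Upper bound.} Let $\cS$ be the set of limits $(a,z)$ in \eqref{pattern} obtained with $\|v_i\|_\infty K\le M$ on $\Omega_i$. If $a<C$, the corresponding $u_D$ is admissible for small $D$. Hence
\begin{equation}\label{upper}
\limsup_{D\to0}\cV_D\le z_*:=\inf\{z:(a,z)\in\cS,\ a<C\}.
\end{equation}
The set $\cS$ is convex. Indeed, the range of an atomless finite-dimensional vector measure is convex by Lyapunov's theorem. So any convex combination of two points of $\cS$ is obtained by using the first release on a suitable set and the second on its complement.

Separate $\cS$ from the quadrant $\{a<C,\ z<z_*\}$. The separating line is not vertical, because $\cS$ contains a point with $a=0$. So there is $\lambda\ge0$ such that $z+\lambda a\ge z_*+\lambda C$ on $\cS$. Now choose sets $\Omega_i$ on which $K$ has small oscillation. On each of them take an almost optimal pattern for $e_T(\lambda/k,M/k)$, with $k=\sup_{\Omega_i}K$. By continuity of $e_T$ we get $\inf_\cS(z+\lambda a)\le\int_\Omega K^2e_T(\lambda/K,M/K)$. Thus $z_*\le\cV_*$.

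Finally, \eqref{pattern} with constant patterns, \eqref{stab} and the density of simple functions show that
\begin{equation}\label{strong}
\cJ_D(u_D)\to\cJ_0(u)\qquad\text{whenever }u_D\in\cU\text{ and }u_D\to u\text{ in }L^1(\Omega).
\end{equation}
In particular $\cV_*\le\cV_0$.
\end{proof}

\subsection{The case of short horizons}

Let
\[
T_1=\sup\{\tau>0:\ \Gamma_t(p)<\gamma(p)\text{ for all }t\le\tau\text{ and }p\in[0,1)\}.
\]
If $F_1,F_2>0$ are upper bounds for $f'$ and $f''$ on $[0,1]$, then $\Gamma_t\le F_2(e^{F_1t}-1)/F_1$. Since $\gamma\ge b$,
\begin{equation}\label{T1}
T_1\ge\frac1{F_1}\ln\Big(1+\frac{bF_1}{F_2}\Big)>0 .
\end{equation}

\begin{theorem}\label{th:short}
Let $T<T_1$. Then Problem \eqref{prob} has a unique solution $u^*$, and
\[
|\cV_D-\cV_0|\le cD,\qquad\|u-u^*\|_{L^2}^2\le c\,\big(\cJ_D(u)-\cV_D+D\big)\quad\text{for all }u\in\cU .
\]
In particular, any minimizer of $\cJ_D$ in $\cU$ is within $c\sqrt D$ of $u^*$ in $L^2(\Omega)$.
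\end{theorem}

\begin{proof}
By \eqref{A} we have $A_T<0$, so $\varphi''>0$ and $u^*$ is unique. By Corollary \ref{cor:formula}, the functions $v^*=u^*/K$ and $\Lambda^*=-\varphi'(v^*)>0$ are Lipschitz. The first order condition on the convex set $\cU$ reads
\begin{equation}\label{first}
\int_\Omega K\Lambda^*(u-u^*)\le0\qquad\text{for all }u\in\cU .
\end{equation}

Let $u\in\cU$. Since $|f|+|\psi|\le c(1-p)$, the solution $p$ stays below a constant $\bar p<1$. Set $\zeta_t=G\circ\Phi_{-t}$. Differentiating $\zeta_t\circ\Phi_t=G$ twice gives $(\zeta_t''\circ\Phi_t)J_t^2=G'(\gamma-\Gamma_t)$. By compactness, $\zeta_t''\ge1/c$ on $[0,\bar p]$ for $t\le T$.

Put $z(t,x)=\zeta_t(p(t,x))$, so that $z(0)=u/K$ and $\cJ_D(u)=\int_\Omega K^2\varphi(z(T))$. We have $\partial_t\zeta_t+f\zeta_t'=0$. Hence, for each of the three functions $F(x,z)$ used below,
\begin{equation}\label{ident}
\frac d{dt}\int_\Omega K^2F(x,z)=-D\int_\Omega K^2\,\nabla p\cdot\nabla\big(\partial_zF(x,z)\,\zeta_t'(p)\big)+O(D).
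\end{equation}
Let $\mathcal D=D\int_0^T\!\int_\Omega|\nabla p|^2$. With $F=\Lambda^*z$, Young's inequality gives
\[
\int_\Omega K^2\Lambda^*z(T)\le\int_\Omega K\Lambda^*u-\mathcal D/c+cD .
\]
We combine this with \eqref{first} and with $\varphi(z)\ge\varphi(v^*)-\Lambda^*(z-v^*)+(z-v^*)^2/c$, and obtain
\[
\cJ_D(u)\ge\cV_0+\big(\|z(T)-v^*\|_{L^2}^2+\mathcal D\big)/c-cD .
\]
With $F=(z-v^*)^2$, \eqref{ident} gives $\|u-u^*\|_{L^2}^2\le c\,(\|z(T)-v^*\|_{L^2}^2+\mathcal D+D)$. Therefore
\begin{equation}\label{coer}
\cJ_D(u)\ge\cV_0+\|u-u^*\|_{L^2}^2/c-cD .
\end{equation}

Now take $u=u^*$, for which $p(0)\in H^1(\Omega)$. Multiplying \eqref{pde} by $-\nabla\cdot(K^2\nabla p)$ and applying Young's inequality to the term containing $\psi$, we get
\[
\frac d{dt}\int_\Omega K^2|\nabla p|^2\le c\int_\Omega K^2|\nabla p|^2+cD .
\]
So $\mathcal D\le cD$. Then \eqref{ident} with $F=\varphi(z)$ gives $\cV_D\le\cJ_D(u^*)\le\cV_0+cD$. Together with \eqref{coer}, this proves the theorem.
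\end{proof}

\subsection{The case of long horizons}

We use the spreading property of Aronson and Weinberger \cite{AW}: if $\int_0^1f>0$ and $\eta\in(\theta,1)$, the solution of $\partial_tP=\Delta P+f(P)$ in $\RR^d$ starting from $\eta\mathbf 1_{B_R}$ tends to $1$ locally uniformly as $t\to\infty$, provided $R$ is large enough.

\begin{theorem}\label{th:gap}
Assume the hypotheses of Theorem \ref{th:long} and $\int_0^1f>0$. Then
\[
\lim_{T\to\infty}\cV_*=\int_{\{K>k_+\}}K^2,\qquad\lim_{T\to\infty}(\cV_0-\cV_*)=\int_{\{K<k_-\}}K^2>0 .
\]
For every large $T$, no family $u_D\in\cU$ with $\cJ_D(u_D)-\cV_D\to0$ has a subsequence converging in $L^1(\Omega)$ as $D\to0$.
\end{theorem}

\begin{proof}
By comparison, $e_T(0,m)=\varphi_T(m)$, which tends to $1$ if $m<v_\theta$. Taking $\lambda=0$ in Theorem \ref{th:limit} gives $\liminf\cV_*\ge\int_{\{K>k_+\}}K^2$.

Conversely, let $m>v_\theta$, and choose $R$ for $\eta=G^{-1}(m)$ in the spreading property. Let $v$ be the periodic repetition of $m\mathbf 1_{B_R}$, with a period so large that $\langle v\rangle\int_\Omega K<C$. By comparison, $\cE(v)\to0$ as $T\to\infty$. Use $v$ on $\{K\le M/m\}$ and the zero pattern elsewhere. By \eqref{upper}, $\limsup\cV_*\le\int_{\{K>M/m\}}K^2$. Letting $m\downarrow v_\theta$ gives the first limit, and Theorem \ref{th:long} gives the second. The last statement follows from \eqref{strong} as soon as $\cV_*<\cV_0$.
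\end{proof}

\section{Discussion}\label{sec:disc}

Without mobility, the best release follows a single rule for all horizons. Each mosquito is given a price $\lambda^*$, each site receives the amount that is best for it at that price, and the price is adjusted until the stock is used up. Uniqueness can be lost only when $K$ is constant on a set of positive measure at one of finitely many values.

It was observed in \cite{ABPV} that, for short horizons, more mosquitoes should be released where $K$ is larger. By Lemma \ref{lem:ties}, only the local bound $M$ can break this rule. Theorem \ref{th:long} shows that it does so for long horizons: areas too populated for the threshold to be reached receive nothing.

A small diffusion rate does not by itself justify neglecting mobility. It does when $T<T_1$, which includes the short horizon simulated in \cite{ABPV} (Remark \ref{rem:num}). Over a long horizon, small separate foci that later spread do better, by a margin that does not vanish with $D$.

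Two questions remain. We have not determined the exact horizon at which $\cV_*$ drops below $\cV_0$. Nor have we found the exact set of parameters for which \eqref{H} holds, although Proposition \ref{prop:fail} shows that $1/3$ cannot be replaced by $1/2$ in Theorem \ref{th:H}. Theorem \ref{th:main} depends on neither answer.

\appendix
\section{Proof of Hypothesis \eqref{H} for $\theta\le1/3$}\label{app}

\begin{proposition}
Assume \eqref{param} and $\theta\le1/3$. If $T>0$, $p\in(0,1)$ and $A_T(p)=0$, then $A_T'(p)<0$.
\end{proposition}

The difficulty is that $f'''$ may be positive near $0$, so that the sign of \eqref{schwarz} is not evident. We compare $f'''$ with $f''$ and use the relation $\Gamma_T=j+\gamma$.

\begin{proof}
Rescale time so that $d_2=1$, and put $\tau=1+\theta\le4/3$. By \eqref{param},
\[
b\ge\tfrac23,\qquad s\le\kappa\le s\tau,\qquad N(\nu)\le1-s\nu(1-\nu)\le1 .
\]
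On $[0,\frac12]$ we also have $-N'\ge s(1-2\nu)\ge0$ and $N\le1-s\nu^2$.

\medskip\noindent\textbf{Step 1: bounds on $\sigma$.}
We have $\gamma=\frac1{1-\nu}+\frac s{1-s\nu}+\frac{N'}N$. Differentiating the logarithm of \eqref{gamma} gives
\begin{equation}\label{Pi}
\frac\sigma\gamma=\Pi-\frac32\gamma=\frac\gamma2-\frac{2N'}N-\frac{2s\nu}{1-s\nu^2},\qquad
\Pi:=\frac2{1-\nu}+\frac{2s}{1-s\nu}-\frac{2s\nu}{1-s\nu^2}.
\end{equation}
On $[0,\frac12]$ this is at least $\frac s{1-s\nu}-\frac{2s\nu}{1-s\nu^2}\ge0$. Using also $-N'/N\ge s(1-2\nu)/(1-s\nu^2)$, we get
\begin{equation}\label{sigma}
\sigma\ge0\ \text{ on }[0,\tfrac12],\qquad\frac\sigma\gamma\ge\frac\gamma2+2s(1-3\nu)\ \text{ on }[0,\tfrac13].
\end{equation}

\medskip\noindent\textbf{Step 2: bounds on $f''$ and $f'''$.}
Write $f=s(\nu-\theta)h$ with $h=\nu(1-\nu)/N$. Then $f''=s(2h'+(\nu-\theta)h'')$, where
\begin{equation}\label{h}
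h'=\frac{(1-\nu)^2-b\nu^2}{N^2},\qquad h''=2\,\frac{s-b-3s\nu(1-\nu)-s(1-b)\nu^3}{N^3}.
\end{equation}
Thus $f''(\theta)>0$. At $\nu=\frac12$,
\[
\frac{N^3f''}s\le\frac{(1-b)N}2+(1-2\theta)\Big(\frac s4-b\Big)\le\frac s6\Big(1-\frac s4\Big)-\frac5{36}<0 .
\]
Hence $\theta<\theta_2<\frac12$.

Let $L=f'''/f''$ on $[0,\theta_2)$. Since $Nf$ is a cubic polynomial, $Nf''''+4N'f'''+12sf''=0$. Moreover $N'^2=\kappa^2-4s(1-N)\le\kappa^2N$, because $\kappa^2\le4s$. Therefore
\[
(NL)'=-NL^2-3N'L-12s\le\frac{9N'^2}{4N}-12s\le-s^2\Big(12-\frac94\tau^2\Big).
\]
Put $\delta=1-s\theta$. Expanding $f$ at $0$ gives $f''(0)=2s(\delta+b\theta)$ and
\[
L(0)=3(1+s-b)-\frac{3\delta}{\delta+b\theta}.
\]
This decreases with $b$, since $\theta<\delta$. As $b\ge\delta$ and $s\tau^2\le1+s$, we obtain
\[
L(0)\le3s\tau-3/\tau\le s^2L_*,\qquad L_*:=3(\tau-1/\tau)\le\tfrac74 .
\]
We also have $\theta(12-\frac94\tau^2)\ge\frac32L_*$. Indeed this amounts to $\frac94\tau^2+\frac9{2\tau}\le\frac{15}2$, which holds at $\tau=1$ and $\tau=\frac43$, hence in between by convexity. Writing $\nu=\theta\xi$, we conclude that
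\begin{equation}\label{NL}
NL\le s^2L_*\big(1-\tfrac32\xi\big)\quad\text{on }[0,\theta_2).
\end{equation}
In particular $f'''\le0$ on $[\frac23\theta,\theta_2]$.

For $\xi\le\frac23$ we have $N\ge1-\frac49\xi$, so that $L\le\frac74s^2(1-\xi)$. In the same range $N\ge1-\nu-\nu(\theta-\nu)\ge\frac{27}{28}(1-\nu)$, so that $|f|\le\frac{28}{27}s\theta^2\xi(1-\xi)$. Thus
\begin{equation}\label{Lf}
L|f|\le\tfrac{49}{27}\,s^3\theta^2\,\xi(1-\xi)^2\quad\text{on }[0,\theta].
\end{equation}

From now on $A_T(p)=0$. We set $q=\Phi_T(p)$ and $r(\nu)=f(\nu)/(1-\nu)$. For $p\ne\theta$ we have $J_t=f(\Phi_t(p))/f(p)$, which gives the identity
\begin{equation}\label{fA}
f(p)A_T(p)=(f'-r)(q)-(f'+\gamma f)(p).
\end{equation}

\medskip\noindent\textbf{Step 3: the case $p\ge\theta$.}
Necessarily $p<\theta_2<\frac12$. If $q\le\theta_2$, then $f'''\le0$ along the trajectory, and \eqref{schwarz} and \eqref{sigma} give $A_T'(p)<0$.

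If $q>\theta_2$, then $p>\theta$ and we differentiate \eqref{fA}. The function $r=s(\nu-\theta)\nu/N$ increases on $[\theta,1]$, so $(f'-r)'(q)<0$. At $p$, the quantities $f$, $f'$, $f''$ and $\gamma'=\sigma+\gamma^2/2$ are positive, so $(f'+\gamma f)'(p)>0$. Hence $A_T'(p)<0$.

\medskip\noindent\textbf{Step 4: the case $p<\theta$ and $q\ge\frac9{20}\theta$.}
For $p<\theta$ write $p=\theta\xi_p$ and $q=\theta\xi_q$. We have $q<p$, $j=|r(q)|/|f(p)|$, and $f''>0$ along the trajectory. If $L|f|\le\omega|f(p)|$ on $[q,p]$ for some $\omega>0$, then $\int_0^Tf'''J_t^2\le\omega\Gamma_T$, and \eqref{schwarz} gives
\begin{equation}\label{omega}
A_T'(p)\le\omega(j+\gamma)-\tfrac32j^2-\sigma .
\end{equation}
Suppose $\xi_q\ge\frac9{20}$. The function $\xi(1-\xi)^2$ decreases on $[\frac13,1]$, and $|r(q)|\ge s\theta^2\xi_q(1-\xi_q)$. By \eqref{Lf} we may take $\omega=\frac{49}{27}\cdot\frac{11}{20}\,j<j$. Since $\sigma\ge\gamma^2/2$ by \eqref{sigma}, we get $A_T'(p)<-\frac12(j-\gamma)^2\le0$.

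\medskip\noindent\textbf{Step 5: the case $p<\theta$ and $q<\frac9{20}\theta$.}
We first claim that $\xi_p\le\frac23$. Suppose not. By \eqref{fA},
\[
\int_q^pf''=|r(q)|+\gamma(p)|f(p)|
=s\theta^2\Big[\frac{\xi_q(1-\xi_q)}{N(q)}+\xi_p(1-\xi_p)\,\frac{1-sp^2}{1-sp}\,\frac b{N(p)^2}\Big].
\]
Here $N(q)\ge\frac45$ and $\frac{1-sp^2}{1-sp}\le1+p\le\frac43$. Also $N(p)\ge N(\frac13)\ge\frac49+\frac b3$, so $b/N(p)^2\le\frac{81}{49}$. Hence
\[
\int_q^pf''\le s\theta^2\Big(\frac{99}{320}+\frac{24}{49}\Big)<\frac45s\theta^2\le\frac4{15}s\theta .
\]
On $[\frac9{20}\theta,\frac23\theta]$ we have $s-b\le s\theta\le3s\nu(1-\nu)$. By \eqref{h}, $h''\le0$ and $f''\ge2s(1-2\nu)$ there. Thus
\[
\int_q^pf''\ge\frac{13}{30}s\theta\Big(1-\frac{67}{60}\theta\Big)\ge\frac{1469}{5400}s\theta>\frac4{15}s\theta .
\]
This contradiction proves the claim. In particular $p\le\frac29$.

Next, $|f(p)|=s\theta^2\xi_p(1-\xi_p)(1-p)/N(p)$ and $sN(p)\le1-p+p^2$. By \eqref{Lf}, on $[q,p]$,
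\[
\frac{L|f|}{|f(p)|}\le\frac{49}{27}\,s\,\Big(1+\frac{p^2}{1-p}\Big)\frac{\max_{0\le\xi\le\xi_p}\xi(1-\xi)^2}{\xi_p(1-\xi_p)} .
\]
If $\xi_p\le\frac13$, the last two factors are at most $\frac{73}{72}$ and $1-3p$. If $\frac13<\xi_p\le\frac23$, they are at most $\frac{67}{63}$ and $\frac23$. So \eqref{omega} holds with $\omega=s\hat\omega$, where
\[
\hat\omega=1.85\,(1-3p)\ \text{ if }\xi_p\le\tfrac13,\qquad\hat\omega=1.3\ \text{ otherwise}.
\]
Maximizing \eqref{omega} over $j$ and using \eqref{Pi}, we find
\[
\frac{A_T'(p)}\gamma\le\omega+\frac{\omega^2}{6\gamma}+\frac32\gamma-\Pi .
\]
The right-hand side increases with $\gamma$, because $\gamma\ge\frac23>\omega/3$. Now $\gamma$ increases with $b$, and $\Pi$ does not depend on $b$. We may therefore replace $\gamma$ by its value for $b=1$, namely
\[
\gamma_1=\Big(\frac1{1-p}+\frac{sp}{1-sp}\Big)\frac1{1-sp(1-p)}\ge\frac1{1-p}+2sp\ge s(1+3p).
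\]
By \eqref{sigma} with $b=1$, $\Pi-\frac32\gamma_1\ge s(5-9p)/2$. It remains to check that
\[
\hat\omega+\frac{\hat\omega^2}{6(1+3p)}<\frac{5-9p}2 .
\]
For $\hat\omega=1.85(1-3p)$, the left-hand side is at most $2.43(1-3p)$, which suffices. For $\hat\omega=1.3$, it is convex in $p$, less than $1.59$ at $p=0$, and equal to $1.469$ at $p=\frac29$. The right-hand side is affine, with values $2.5$ and $1.5$ at these points. This completes the proof.
\end{proof}

\begin{remark}\label{rem:num}
The simulations of \cite{ABPV} use $s=b=0.9$, $d_1=0.27$ and $d_2=0.3$, so that $s\theta=0.19$. In the time unit $1/d_2$ we have $f''(0)=1.8$ and $L(0)=0.57$. By Step 2, $L\le0.67$ on $[0,\frac23\theta]\subset[0,0.141]$, and $L\le0$ on $[\frac23\theta,\theta_2)$. Hence $f''\le2$ and $f'\le2\theta_2\le1$ on $[0,1]$. In the original time unit, \eqref{T1} gives $T_1\ge\ln(1.45)/0.3>1.2$. Theorem \ref{th:short} thus applies to the horizon $T=1$ considered there.
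\end{remark}

\end{document}
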